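# An Algorithm for Recovery of Linear Causal Graphs with Few Disjoint Treks

Claude

*Autonomous unpublished manuscript*

Spirtes and Glymour (1991) suggested that the order of the tests needed to recover a causal graph is governed by the number of non-overlapping treks between a pair of variables. We show that this is false for tests of conditional independence and true, in linear models, for tests of vanishing determinants. With at most three such treks per pair, conditioning sets of size $(n-2)/4$ can be unavoidable on $n$ variables. Now suppose the model is linear and acyclic, has no unmeasured common causes, and has generic parameters. Given a bound $k$ on the number of disjoint treks, our algorithm recovers the pattern from $O(n^{2k+5})$ minors of the covariance matrix, each of size at most $(k+1)(2k+1)+1$, however large the degrees. Any method that asks only which minors vanish needs size quadratic in $k$ and, at bounded size, an exponent linear in $k$. Given instead bounds $d$ on the number of parents and $s$ on the undirected cliques of the pattern, the algorithm uses $O(d\,n^{s+3})$ minors of size at most $(d+1)^2$. *Keywords*: DAGs, Treks, Rank Constraints, Instrumental Variables.

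A test that involves many variables at once is expensive and needs a large sample. It therefore matters which feature of a causal structure decides how many variables must be examined together. The number of parents of a variable gives one bound, but it can be far too pessimistic. A variable may have hundreds of causes, of which only a few bear on its connection with any other given variable.

In presenting the PC algorithm, Spirtes and Glymour (1991) proposed a finer measure. They remarked, without proof, that the order of conditioning needed to reach the true graph depends on how many treks join a pair of variables without sharing a neighbor of either. They expected that holding this number fixed would hold the order fixed and keep the work cubic in the number of variables. We determine what is right in this proposal. The measure is the correct one for linear models, provided that partial correlations are replaced by more general determinants. The cubic estimate cannot be met by such tests at any bounded size.

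## The Difficulty with Conditioning

All graphs are directed and acyclic, with vertex set $V$ of size $n$. We write $\mathrm{Pa}(v)$ for the parents of $v$, and $\mathrm{Fam}(v)=\mathrm{Pa}(v)\cup\{v\}$. Every vertex counts as its own ancestor. A set is *ancestral* if it contains the parents of its members. A *v-structure* is a pair of edges into one vertex from two nonadjacent vertices.

Two graphs are *equivalent* if they entail the same conditional independence relations. This holds exactly when they have the same adjacencies and v-structures (Verma & Pearl, 1990). The *pattern* of a graph directs the edges on which all equivalent graphs agree and leaves the others undirected.

A *trek* between $a$ and $b$ is a path without colliders. The *trek number* of a graph is the largest number of treks, no two sharing an interior vertex, that join any one pair of vertices, adjacent or not.[1] It never exceeds the largest number of parents, since such treks enter the later of their two ends through different parents. It can be much smaller. For example, it is at most 1 in every polytree.

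Blocking a few treks looks as if it should take only a few variables. But conditioning on a vertex also opens the colliders among its ancestors, and there may be very many of them.

*Proposition 1: For every $m\ge1$ there are two inequivalent graphs on $n=4m+2$ vertices, each of trek number at most 3, that entail the same conditional independence relations of order less than $m$.*

Proof: The graph $G_m$ has vertices $a$, $b$, and $q_i,p_i,c_i,t_i$ for $1\le i\le m$. Its edges are

$$q_i\to a,\qquad q_i\to c_i\leftarrow p_i,\qquad p_i\to b,\qquad c_i\to t_i,\qquad a\to t_1\to\cdots\to t_m\to b .$$

The graph $H_m$ has in addition the edge $a\to b$. Every vertex other than $a$ and $b$ has degree at most 3. Every trek between $a$ and $b$, apart from the added edge, passes through $t_m$. So both trek numbers are at most 3.

A graph entails that $X$ and $Y$ are independent given $S$ exactly when $S$ separates them in the moral graph of the ancestors of $X\cup Y\cup S$ (Lauritzen, 1996). If $b\notin X\cup Y\cup S$, the two moral graphs coincide. Otherwise both contain every vertex, and the additional edges for $H_m$ join $a$ to members of the family of $b$ in $G_m$.

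In the moral graph of $G_m$, both $\mathrm{Fam}(a)$ and $\mathrm{Fam}(b)$ are cliques, and $q_i$ is adjacent to $p_i$. If $|S|<m$, then $S$ misses both $q_i$ and $p_i$ for some $i$. Each additional edge with its ends outside $S$ can be replaced by a detour through $q_i$ and $p_i$. The separations are therefore the same. ∎

The obstacle thus applies to every procedure based on conditional independence, and not only to PC.

## Causal Inference from Vanishing Determinants

Consider a linear model

$$X_v=\sum_{u\in \mathrm{Pa}(v)}\beta_{uv}X_u+\varepsilon_v$$

with uncorrelated errors of positive variance and covariance matrix $\Sigma$. Write $r(A,B)$ for the rank of the submatrix $\Sigma_{A,B}$. A *test of size $m$* asks whether a specified $m\times m$ minor of $\Sigma$ vanishes. The partial correlation $\rho_{xy\cdot C}$ is zero exactly when the minor with rows $C\cup\{x\}$ and columns $C\cup\{y\}$ vanishes. Tests of partial correlation are thus the special case in which the rows and columns almost coincide.

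Ranks have a graphical description. Form a network with a left copy $v'$ and a right copy $v''$ of each vertex. Give it an arc $v'\to v''$ for each vertex, and arcs $v'\to u'$ and $u''\to v''$ for each edge $u\to v$. Let $f(A,B)$ be the largest number of vertex-disjoint paths from $A'$ to $B''$. By Menger's theorem it is also the size of the smallest *cut*, a set of network vertices meeting all such paths. The trek separation theorem of Sullivant, Talaska, and Draisma (2010) states that $r(A,B)\le f(A,B)$, with equality outside a set of parameters of measure zero.

We assume throughout that $r=f$. This assumption is called *rank faithfulness* (Spirtes, 2013). It implies that $\rho_{xy\cdot C}\neq0$ exactly when $x$ and $y$ are d-connected given $C$. Equivalently, they are joined by an *open walk*, on which every collider and no other interior vertex belongs to $C$ (Shachter, 1998).

Equivalent graphs generate the same covariance matrices, so $\Sigma$ is rank faithful to all of them. They are connected by reversals of *covered* edges, that is, edges $x\to y$ with $\mathrm{Pa}(y)=\mathrm{Fam}(x)$ (Chickering, 1995).

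### Recovering Causal Relations from Ranks

The closest earlier result concerns undirected graphs. Korhonen, Fomin, and Parviainen (2024) showed that there the necessary order of conditioning is the largest number of disjoint paths between two vertices. Proposition 1 shows that the analogue for treks fails, and our theorem restores it for minors. Sondhi and Shojaie (2019) obtain low-order tests for directed graphs from a different hypothesis: that short treks are few and long ones have negligible effect. We assume no such decay.

Other work reduces the number of tests. If no vertex has more than $d$ parents, PC stopped at order $d$ makes $O(n^{d+2})$ tests. The procedure of Mokhtarian, Akbari, Ghassami, and Kiyavash (2021) removes $d$ from the exponent of $n$. That of Franquesa Monés, Zhang, and Uhler (2026) makes $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique in the pattern. Both may condition on nearly all the variables. From the latter paper, and from Shiragur, Zhang, and Uhler (2024), we take the plan of growing an ancestral set. Step D1 below adapts their rules, which descend from Claassen and Heskes (2011).

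Rank constraints have mainly been used to find latent variables (for example, Dong et al., 2024) and to identify coefficients when the graph is known. Weihs et al. (2018) express coefficients as ratios of minors. Chen, Pearl, and Bareinboim (2016) use residuals as instruments, and Kumor, Chen, and Bareinboim (2019) choose instruments by means of cuts. Lugosi, Truszkowski, Velona, and Zwiernik (2021) use ranks to find separators in undirected graphs of small treewidth.

Our algorithm also rests on instruments. The new points are that few disjoint treks guarantee small determinants for every pair of variables, and that these determinants can be found without knowing the graph or the causal order.

### TR Algorithm

We call the procedure TR, for trek and rank. It receives an upper bound $k\ge1$ on the trek number and an upper bound $s\le k+1$ on the size of the undirected cliques of the pattern. The value $s=k+1$ is always valid, because the last two vertices of a clique of size $q$ are joined by $q-1$ disjoint treks. Put $h=2k+1$.

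Say that $B$ *spans $v$ over $A$* if $r(A,B\cup\{v\})=r(A,B)$. The algorithm builds a graph on a growing set $W$. The families and paths mentioned in its steps belong to that graph.

**A.** Set $W=\varnothing$. Repeat steps B through E until $W=V$, and then output the pattern of the graph built.

**B.** For each $b\notin W$, attempt to compute a set $P(b)$.

1. For each $c\in W$, define a set $F_c$. If $|\mathrm{Fam}(c)|\le h$, put $F_c=W$. Otherwise search for a set of at most $h$ vertices of $W$ that spans $b$ over $\mathrm{Fam}(c)$. Let $F_c$ consist of all vertices of $W$ that this set spans over $\mathrm{Fam}(c)$. If there is no such set, abandon $b$.
2. Set $T=\varnothing$, and take the vertices $u\in W$ in the reverse of their order of insertion. Let $\Gamma$ be a smallest subset of $W\setminus\{u\}$ meeting every directed path from $u$ to $T$. If $|\Gamma|>k$, abandon $b$. Let $R$ consist of $u$ and the vertices reached from $u$ by directed paths avoiding $\Gamma$. Put
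$$A=\bigcup_{c\in\Gamma\cup\{u\}}\mathrm{Fam}(c),\qquad B=\Big(\bigcap_{c\in\Gamma\cup\{u\}}F_c\Big)\setminus R .$$
Add $u$ to $T$ if and only if $B$ does not span $b$ over $A$.
3. Let $P(b)$ be the final $T$.

**C.** Let $P$ be a smallest of the sets $P(b)$ obtained. Let $M$ be the set of vertices $b$ with $P(b)=P$.

**D.** Reject members of $M$ as follows.

1. If $|P|\le h$, consider every $S\subseteq M$ with $|S|\le s$. Reject $w\in M\setminus S$ in either of two cases.
   - (i) With $C=P\cup S$, there are distinct $x,y\in M\setminus(S\cup\{w\})$ such that $\rho_{xy\cdot C}=0$, $\rho_{xw\cdot C}\ne0$, and $\rho_{yw\cdot C}\ne0$.
   - (ii) With $C=(P\setminus\{u\})\cup S$ for some $u\in P$, there is $y\in M\setminus S$ such that $\rho_{uy\cdot C}=0$, and either $y=w$ or $\rho_{yw\cdot C}\ne0$.
2. If $|P|>h$, reject $w$ if there are $x\in M$ and $B\subseteq P\cup M$ with $|B|\le h+1$ such that
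$$r(P\cup\{x\},B)=r(P,B)<r(P\cup\{w\},B).$$

**E.** Choose a member of $M$ that was not rejected, and add it to $W$ with parent set $P$.

The matrices in step B can be large, but their ranks are small, and the rank is what fixes the size of the tests. Let $A_0,B_0$ index a largest nonsingular submatrix of $\Sigma_{A,B}$. Then $B$ spans $b$ over $A$ exactly when the minor with rows $A_0\cup\{a\}$ and columns $B_0\cup\{b\}$ vanishes for each $a\in A\setminus A_0$. This takes at most $|A|$ tests of size $r(A,B)+1$.

Ranks within $W$, and the sets $A_0,B_0$, are computed without tests, by maximum flow in the graph already built. In step D2 the ranks are found by bordering a nonsingular submatrix with one row at a time, using at most $|B|$ tests per row.

*Theorem: Let $\Sigma$ be the covariance matrix of a rank faithful linear model whose graph has trek number at most $k$. Then TR outputs the pattern of that graph after $O(n^{2k+5})$ tests of size at most $(k+1)(2k+1)+1$.*

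*If no vertex has more than $d\ge1$ parents and the undirected cliques have size at most $s$, then TR run with $k=d$ makes $O(d\,n^{s+3})$ tests of size at most $(d+1)^2$.*

The implied constants are absolute. The running time obeys the same bounds up to a fixed power of $n$.

Proof: We begin with two lemmas about treks.

**Lemma 1:** Equivalent graphs have the same trek number and the same largest number of parents.

Let $G^*$ arise from $G$ by reversing a covered edge $x\to y$. This exchanges the numbers of parents of $x$ and $y$, which proves the second assertion.

For the first, take $m$ disjoint treks between $a$ and $b$ in $G^*$. Any chord of a trek yields a shorter trek on a subset of its vertices. So we may assume that they have no chords except possibly the edge between $a$ and $b$. The two graphs have the same v-structures. Hence each of these paths is a trek in $G$ too, unless it has two edges, its ends are adjacent, and its middle vertex is a collider in $G$.

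In that exceptional case the path is $x\to y\leftarrow z$ in $G$, with $z\in\mathrm{Pa}(x)$. The other $m-1$ paths are then treks between $z$ and $x$ in $G$. They avoid $y$ and end in edges $p\to x$. Replace each last edge by $p\to y$, and add the trek $z\to x\to y$. This gives $m$ disjoint treks between $z$ and $y$.

So a covered reversal does not increase the trek number. The reversed edge is again covered, and equality follows. ∎

**Lemma 2:** If $b$ is not an ancestor of $c$, then $r(\mathrm{Fam}(c),\mathrm{Pa}(b))\le h$.

Take $m$ disjoint network paths from $\mathrm{Fam}(c)'$ to $\mathrm{Pa}(b)''$. Discard the one through $c''$, if there is one. If a remaining path starts at $c'$, delete its first vertex. We obtain at least $m-1$ pairs $(L_i,R_i)$ of directed paths with a common origin, where $L_i$ ends at a parent of $c$ and $R_i$ at a parent of $b$. The $L_i$ are mutually disjoint, as are the $R_i$, and none contains $b$ or $c$.

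Let $v$ be the last vertex, in a topological order, that lies on some $L_i$ and some $R_j$. The parts of $L_i$ and $R_j$ from $v$ onward, extended to $c$ and $b$, form a trek. By the choice of $v$, its interior misses every pair whose index is neither $i$ nor $j$. Discard pairs $i$ and $j$ and repeat. This produces at least $(m-1)/2$ disjoint treks, so $m\le2k+1$. ∎

We prove the following by induction on the passes through steps B to E:

> There is a graph $G$, equivalent to the true graph, in which $W$ is ancestral and whose restriction to $W$ is the graph built so far.

Fix such a $G$ at the start of a pass. From now on, parents, coefficients, and errors refer to $G$. By Lemma 1 it satisfies the bounds assumed in the theorem.

Call $b\notin W$ a *source* if $\mathrm{Pa}(b)\subseteq W$. For any $b\notin W$, let $\partial b$ be the set of $u\in W$ having a directed path to $b$ whose other vertices lie outside $W$. For a source, $\partial b=\mathrm{Pa}(b)$.

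**Lemma 3:** For $A,B\subseteq W$ and $b\notin W$, the set $B$ spans $b$ over $A$ if and only if it spans every member of $\partial b$ over $A$.

The variable $X_b$ is a linear combination of the variables in $\partial b$ and of errors uncorrelated with $W$. This proves sufficiency.

Conversely, suppose that $B$ does not span some $u\in\partial b$. Then there are $r(A,B)+1$ disjoint paths from $A'$ to $B''\cup\{u''\}$, one of which ends at $u''$. They use only copies of vertices in $W$, since $W$ is ancestral. Extend that one to $b''$ through vertices outside $W$. This gives $r(A,B\cup\{b\})>r(A,B)$. ∎

**Lemma 4:** If $b$ is not abandoned, then $P(b)=\partial b$. If $\partial b$ is the parent set of a source, then $b$ is not abandoned.

By Lemma 3 and the construction, the sets found in B1 satisfy

$$\partial b\subseteq F_c,\qquad r(\mathrm{Fam}(c),F_c)\le h. \tag{1}$$

Consider B2 at the vertex $u$, and suppose that $T$ consists of the members of $\partial b$ later than $u$. The members of $R\setminus\{u\}$ are later than $u$ and lie outside $T$. Hence $\partial b\setminus\{u\}\subseteq B$. If $u\notin\partial b$, then $B$ spans $b$ by Lemma 3, and $u$ is correctly left out.

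For the case $u\in\partial b$, Lemma 3 shows that it suffices to prove that $B$ does not span $u$ over $A$. By minimality, the members of $\Gamma$ are proper descendants of $u$. Form the instrument

$$Z=\varepsilon_u+\sum_{y\in\Gamma}\gamma_y\varepsilon_y,$$

choosing the $\gamma_y$ in topological order so that $Z$ is uncorrelated with $X_y$ for all $y\in\Gamma$. This is possible because $\varepsilon_y$ is correlated with $X_y$ and with no earlier variable. Since $A$ contains the relevant families, $Z$ is a linear combination of the variables in $A$.

If $t\in W$ lies outside $R\cup\Gamma$, then its parents lie outside $R$, and $\varepsilon_t$ is uncorrelated with $Z$. By induction along the order, $Z$ is uncorrelated with every variable in $W\setminus R$, and so with every variable in $B$. But $\mathrm{Cov}(Z,X_u)=\mathrm{Var}(\varepsilon_u)>0$. Therefore $B$ does not span $u$, and the first assertion follows.

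Now let $b$ be a source. By Lemma 2, some set of at most $h$ of its parents spans all its parents over $\mathrm{Fam}(c)$. That set spans $b$, so B1 succeeds. By Menger's theorem there are $|\Gamma|$ directed paths from $u$ to $T$ that share only $u$. Extended to $b$, they are disjoint treks, so $|\Gamma|\le k$ and B2 succeeds.

Finally, Lemma 3 shows that every answer about spanning in step B depends on $b$ only through $\partial b$. This proves the second assertion. ∎

Every $b\notin W$ has a source $z$ among its ancestors, and $\partial z\subseteq\partial b$. The minimality of $P$ and Lemma 4 therefore show that $P$ is the parent set of a source, and that

$$M=\{b\notin W:\partial b=P\}.$$

If $x\notin W$ is a parent of a member of $M$, and $z$ is a source ancestor of $x$, then $\partial z\subseteq\partial x\subseteq P$. Minimality gives $x\in M$. Thus all parents of members of $M$ lie in $P\cup M$, and $M$ contains a source. It remains to show that step D selects a vertex that can be placed next.

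Call $y\in M$ *regular* if every member of $P$ is a parent of $y$ and the parents of $y$ in $M$ are pairwise adjacent. Let $D(w)$ be the set of ancestors of $w$ in $M$.

**Lemma 5:** Suppose that every member of $D(w)$ is regular, and let $v\in D(w)$. Then some graph equivalent to $G$, differing from it only inside $D(w)$, gives $v$ the parent set $P$. In particular, all edges inside $D(w)$ are undirected in the pattern.

The graph on $D(w)$ has no v-structures, so its skeleton is chordal. Maximum cardinality search starting at $v$ orders a chordal graph so that the earlier neighbors of each vertex are pairwise adjacent (Tarjan & Yannakakis, 1984). Direct the edges inside $D(w)$ by that order.

The result is acyclic, because $W$ and $W\cup D(w)$ are ancestral. No v-structure is created or destroyed, because every member of $P$ is adjacent to every member of $D(w)$. The last assertion follows by taking $v$ to be either end of an edge. ∎

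**Lemma 6:** Step D1 rejects no source. If it does not reject $w$, then every member of $D(w)$ is regular.

Let $w\in M$ be a source, so that $\mathrm{Pa}(w)=P$. In case (i), the open walks from $w$ to $x$ and to $y$ must both begin with edges out of $w$, since $P\subseteq C$. Joined at $w$, they form an open walk between $x$ and $y$, a contradiction.

In case (ii), the edge $u\to w$ excludes $y=w$. An open walk from $w$ to $y$ begins either with that edge or with an edge out of $w$. Deleting the edge $u\to w$ in the first event, or prefixing it in the second, gives an open walk from $u$ to $y$. This is again a contradiction.

Now suppose that $D(w)$ has an irregular member, and let $z$ be the first in a topological order. By Lemma 5, applied to the last vertex of the clique, any clique of proper ancestors of $z$ in $M$ has at most $s$ members.

Suppose first that $z$ has nonadjacent parents $x,y\in M$, with $y$ the later. Put $S=\mathrm{Pa}(y)\cap M$, which is such a clique, and $C=P\cup S=\mathrm{Pa}(y)$. Then $\rho_{xy\cdot C}=0$. Both $x$ and $y$ have directed paths through $z$ to $w$ that avoid $C$. So (i) rejects $w$.

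Otherwise $S=\mathrm{Pa}(z)\cap M$ is such a clique, and some $u\in P$ is not a parent of $z$. The set $C=(P\setminus\{u\})\cup S$ contains the parents of $z$ and none of its descendants. Hence $\rho_{uz\cdot C}=0$. Either $z=w$, or a directed path from $z$ to $w$ avoids $C$. So (ii) rejects $w$. ∎

**Lemma 7:** If $|P|>h$, then $M$ contains exactly one source $z$, and step D2 rejects exactly the other members of $M$.

Two sources in $M$ would have more than $k$ common parents, and hence more than $k$ disjoint treks. So $z$ is unique, and it is an ancestor of every $x\in M$.

Suppose that $r(P\cup\{x\},B)=r(P,B)$, and take a smallest cut between $P'\cup\{x'\}$ and $B''$. Each vertex of the cut lies on one of $r(P,B)$ disjoint paths starting in $P'$. Its left vertices are therefore copies of members of $W$. There is a path of left vertices from $x'$ to $z'$ using only members of $M$, and it avoids the cut. So the cut also separates $z'$ from $B''$. Hence $r(P\cup\{z\},B)=r(P,B)$, and $z$ is not rejected.

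Now let $w\in M$ differ from $z$. By Lemma 2,

$$m=r(P\cup\{z\},\mathrm{Pa}(w))\le h.$$

Choose $B_0\subseteq\mathrm{Pa}(w)$ of size $m$ with $r(P\cup\{z\},B_0)=m$, and put $B=B_0\cup\{w\}$. The error $\varepsilon_w$ is uncorrelated with $P\cup\{z\}$, so $r(P\cup\{z\},B)=m$.

Take $m$ disjoint paths from $P'\cup\{z'\}$ to $B_0''$. On any path that meets the copies of $W$, the last such vertex is some $u''$ with $u\in P$. Replace the part up to that vertex by $u'\to u''$. At most one path is left unaltered, and it starts with $z'\to z''$. Because $|P|>m$, some $u\in P$ is unused, and we can start this path with $u'\to u''\to z''$ instead. Thus $r(P,B)=m$.

The path $w'\to w''$ is disjoint from these $m$ paths, so $r(P\cup\{w\},B)=m+1$. Step D2 rejects $w$, with $x=z$. ∎

By Lemmas 5 to 7, step E always has a vertex to choose, and every permitted choice preserves the induction hypothesis. When $W=V$, the graph built is equivalent to the true graph.

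We finish with the sizes and numbers of the tests. In step B2, inequality (1) and subadditivity of rank over sets of rows give

$$r(A,B)\le\sum_{c\in\Gamma\cup\{u\}}r(\mathrm{Fam}(c),F_c)\le(k+1)h .$$

Totaling over the $n$ passes gives Table 1, and with it the first part of the theorem.

Table 1

| Step | Bound on size | Number of tests |
|---|---|---|
| B1 | $h+1$ | $O(n^{h+4})$ |
| B2 | $(k+1)h+1$ | $O(n^4)$ |
| D1 | $h+s+1$ | $O(k\,n^{s+3})$ |
| D2 | $h+1$ | $O(h\,n^{h+3})$ |

Suppose that no vertex has more than $d$ parents and $k=d$. Then B1 makes no tests and D2 never occurs. In B2 we have $|A|\le(d+1)^2$. In D1 the minors have size at most $d+s+1\le(d+1)^2$. This proves the second part. ∎

### An Application of the TR Algorithm

The determinants that decide whether an edge is present also measure its strength.

*Corollary 1: In a rank faithful linear model of trek number at most $k$, every coefficient is a ratio of two minors of size at most $(k+1)(2k+1)+1$. Their rows and columns can be chosen from the graph alone.*

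Proof: For an edge $u\to b$, apply step B in the true graph, with $W$ the set of proper ancestors of $b$. At the vertex $u$, the set $B$ contains all other parents of $b$ and does not span $u$ over $A$. Let $A_0,B_0$ index a largest nonsingular submatrix of $\Sigma_{A,B}$. For some $a\in A$ the denominator below is nonzero, and linearity in the last column gives

$$\beta_{ub}=\frac{\det\Sigma_{A_0\cup\{a\},\,B_0\cup\{b\}}}{\det\Sigma_{A_0\cup\{a\},\,B_0\cup\{u\}}}.\qquad∎$$

The graph $H_m$ of Proposition 1 shows the gain. A regression of $b$ on $a$ that returns $\beta_{ab}$ for all parameter values needs at least $m$ further covariates, since they must separate $a$ from $b$ in $G_m$. Yet $a$ and $q_1$ are uncorrelated with every $p_i$, so

$$\beta_{ab}=\frac{\sigma_{at_m}\sigma_{q_1b}-\sigma_{q_1t_m}\sigma_{ab}}{\sigma_{at_m}\sigma_{q_1a}-\sigma_{q_1t_m}\sigma_{aa}}.$$

Four variables suffice, whatever the value of $m$.

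Small tests also have the usual consequence for sample size. For $|A|=|B|$, let $\lambda(A,B)$ be the smallest singular value of $\Sigma_{A,A}^{-1/2}\Sigma_{A,B}\Sigma_{B,B}^{-1/2}$. It is zero exactly when the minor vanishes.

*Corollary 2: In the setting of the theorem, suppose that the variables are centered Gaussian. Suppose also that every nonzero minor examined by TR on exact data has $\lambda(A,B)\ge\lambda$, for a known $\lambda\in(0,1]$. Then*

$$O\big((k^2+k\log n+\log(1/\delta))/\lambda^2\big)$$

*independent cases suffice to recover the pattern with probability at least $1-\delta$.*

Proof: Declare a minor zero when the sample value of $\lambda(A,B)$ is below $\lambda/2$. Fix a rule for breaking ties, and let the run on exact data make $L$ tests of size at most $K$. Put $\eta=\lambda/10$.

With $O((K+\log(L/\delta))/\eta^2)$ cases, the sample covariance on a given set $A\cup B$ lies between $1-\eta$ and $1+\eta$ times the true one, in the semidefinite order, with probability at least $1-\delta/L$ (Vershynin, 2018, Section 4.6). The sample value of $\lambda(A,B)$ then lies between $(\lambda(A,B)-\eta)/(1+\eta)$ and $(\lambda(A,B)+\eta)/(1-\eta)$, so the answer is right. If this holds for all $L$ tests, the two runs coincide. ∎

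The margin $\lambda$ depends on the coefficients and may shrink as $n$ grows. We prove no lower bound on it, and we report no simulations.[2]

## Appendix

The following bounds apply to every procedure that learns about a rank faithful model only by asking which minors vanish. This includes all procedures based on vanishing partial correlations.

*Proposition 2: For each $k\ge2$ there are two inequivalent graphs of trek number at most $k$ that have the same vanishing minors of size at most $(k-1)^2$.*

Proof: Let $G$ have edges $a\to c_i\to b$ for $1\le i\le k-1$, and edges $c_i\leftarrow q_{ij}\to b$ for each $i$ and $1\le j\le k-2$. Let $H$ have in addition $a\to b$. Every vertex except $b$ has degree at most $k$, which bounds the trek number.

A minor that is nonzero for $G$ is nonzero for $H$. For the converse, take at most $(k-1)^2$ disjoint paths in the network of $H$. We reroute them within the network of $G$, keeping the sets of initial and final vertices.

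Suppose one path ends with $a''\to b''$. If some $c_i''$ is unused, send the path through it. Otherwise each $c_i''$ is the end of another path.

- If some $c_i''$ is entered from $q_{ij}''$, replace the two last arcs by $a''\to c_i''$ and $q_{ij}''\to b''$.
- If some $c_i''$ is entered from $c_i'$ and some $q_{ij}''$ is unused, then $q_{ij}'$ is unused too. Replace the two last arcs by $a''\to c_i''$ and $c_i'\to q_{ij}'\to q_{ij}''\to b''$.

If neither applies, every $c_i''$ and every $q_{ij}''$ is the end of a path. Counting $b''$, there are then $(k-1)^2+1$ paths, a contradiction.

So the arc $a''\to b''$ can be avoided by using only arcs of $G$. The mirror image of the argument removes the other new arc, $b'\to a'$. ∎

*Proposition 3: Fix $k\ge3$. Let $N$ be sufficiently large, let $K\le N$, and put $n=N^2+k-2$. Suppose that a procedure uses tests of size at most $K$, and recovers with probability at least $2/3$ the pattern of every $n$-vertex graph with at most $k$ parents per vertex. Then in the worst case it makes at least $\frac14\big(N/(8K^2)\big)^{k-1}$ tests.*

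For fixed $K$ this is of order $n^{(k-1)/2}$, which exceeds $n^3$ once $k\ge8$.

Proof: Take the grid $\{1,\dots,N\}^2$, with edges from $(x,y)$ to $(x+1,y)$ and $(x,y+1)$. Add a complete acyclic graph on a set $Q$ of $k-2$ vertices, each a parent of every grid point. Call a set *scattered* if, after at most $k-2$ members are deleted, it consists of grid points with distinct first coordinates and with both coordinates at least $K$.

We claim that $r(A,B)=m$ whenever $A$ and $B$ are scattered sets of size $m\le K$. Put $j=\min(m,k-2)$ and $\ell=m-j$. Choose $\ell$ of the undeleted points of $A$.

There are $\ell$ disjoint directed paths to these points from the points $(\ell+1-i,i)$, $1\le i\le\ell$. Indeed, a set of fewer than $\ell$ vertices misses one of the horizontal rays from these origins. It also misses one of the vertical segments joining the first row to the chosen points. That ray and that segment contain a directed path, so Menger's theorem applies.

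The same holds for $B$, with the same origins. We thus have $\ell$ disjoint network paths from $A'$ to $B''$ within the copies of the grid. Shorten them so that they meet $A'$ and $B''$ only at their ends. Then $j$ members of each set remain unused.

Choose $j$-element subsets $\tilde A,\tilde B$ of $Q$ containing $A\cap Q$ and $B\cap Q$ respectively. A complete graph generates every positive definite matrix, so there are $j$ disjoint paths from $\tilde A'$ to $\tilde B''$ within the copies of $Q$. Attach each unused grid point of $A$ or $B$ to a free end of these paths by a single arc. This proves the claim.

Now assign the names of the variables to the vertices uniformly at random. Reveal the positions of a fixed set of at most $K$ names one at a time. Call a position bad if it lies in $Q$, has a coordinate less than $K$, or repeats an earlier first coordinate. At each step at most $4KN$ positions are bad, out of at least $N^2/2$ available. The set therefore fails to be scattered with probability at most

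$$\binom K{k-1}\Big(\frac{8K}N\Big)^{k-1}\le\Big(\frac{8K^2}N\Big)^{k-1}.$$

Fix the procedure's random choices, and follow the run in which every answer is "nonzero." If that run is shorter than the stated bound, it is the actual run with probability greater than $1/2$. Its output is a fixed pattern. Such a pattern is correct with probability at most $2k/(n-1)$, since this bounds the probability that any specified pair is adjacent. The overall probability of success is thus less than $2/3$ for large $N$. ∎

## Notes

1. Spirtes and Glymour require only that the treks share no vertex adjacent to either end. We read this as a condition on interior vertices. Their count is at least ours, so the theorem applies under their hypothesis. The graphs in Propositions 1 to 3 satisfy the stated bounds under their count as well.

2. Linearity, rank faithfulness, and the absence of unmeasured common causes are all used in the proof of the theorem. When every vertex has few parents, the tests of PC are smaller than ours, and the gain lies in the exponent, which depends on $s$ instead of $d$. We do not know whether the exponent can be made to depend on $s$ alone when only the trek number is bounded.
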